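# A Short Proof of the Validity of Prepivoted Confidence Intervals in Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cavaliere, Gonçalves, Nielsen and Zanelli show that prepivoted wild bootstrap intervals based on the local linear estimator have correct asymptotic coverage at a fixed interior or boundary point, without undersmoothing. We give a short, self-contained proof. The data are i.i.d., the kernel is symmetric, nonnegative, bounded, continuous on $(-1,1)$ and zero outside $[-1,1]$, and the nonrandom bandwidth satisfies $nh\to\infty$ and $nh^5=O(1)$. Near the point of interest, the design density is continuous and positive, the regression function is twice continuously differentiable, and the errors have variances bounded below and fourth moments bounded above. Given the regressors, coverage depends on one weighted sum of the outcomes, and the quadratic term in its bias can be computed exactly. A univariate central limit theorem and bounds on the weights then finish the proof. No joint limit law or asymptotic variance is needed. The argument also gives coverage conditional on the regressors, and it does not require the boundary rescaling factor to have a finite limit.

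*Keywords:* Local linear regression; Wild bootstrap; Prepivoting; Boundary points; Conditional coverage.

## 1 Introduction

When its bandwidth has the order that minimizes mean squared error, the local linear estimator has bias and standard deviation of the same order. Confidence intervals must take both into account. Robust bias correction (Calonico et al., 2014, 2018) subtracts an estimate of the bias and enlarges the standard error. Resampling from a fitted curve is an older approach (Härdle and Bowman, 1988; Härdle and Marron, 1991; Hall and Horowitz, 2013). If the curve is fitted with the original bandwidth, however, the bootstrap bias remains random in the limit, and the usual bootstrap interval fails.

Cavaliere, Gonçalves, Nielsen and Zanelli (n.d.), henceforth CGNZ, repair this interval by prepivoting (Beran, 1987; Cavaliere et al., 2024), which changes the levels of the bootstrap quantiles. Their main result, Theorem 3.2, establishes correct coverage at interior and boundary points for a rescaled local linear (LL) bootstrap. Their Theorem 3.1 treats the unscaled LL bootstrap at interior points, and their Theorem 3.3 treats a local quadratic (LQ) bootstrap.

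The proof in CGNZ derives the joint limit law of the estimator and the bootstrap bias. For the LL bootstrap, the bias involves one smoother applied to the output of another. Most of the work goes into replacing the resulting random double sums by integrals and computing their covariances. The limit law of the bootstrap p-value is then passed to a general prepivoting theorem. A later revision (Cavaliere et al., 2026) allows any odd polynomial order. It writes the debiased statistic as a weighted sum of the outcomes and shows that the prepivoted interval is asymptotically a bias-corrected Gaussian interval. We use both observations. Its Sections 2 and 3, on which our comparison rests, still obtain coverage from a joint Gaussian limit and the convergence of the variance (Assumption $\mathscr H$ and Lemma 3.1 there).

We prove all three theorems, under Assumptions 1–3 below, without those limits. After conditioning on the regressors, we need only three facts about the weights of the debiased statistic.

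1. They are bounded and are supported on $O(nh)$ observations.
2. Their action on quadratic polynomials is given by an exact identity, which removes the bias.
3. They are not negligible. For the LL bootstrap, this can be read off near the edge of their support, where they all have the same sign.

The standard error is then close to the conditional standard deviation, and it is irrelevant whether either converges. The third fact also removes a condition. The boundary argument in CGNZ needs the rescaling factor to have a finite limit (their Assumption C), which they do not verify for a general kernel.

Several ingredients are familiar. Normalizing a linear estimator by its fixed-design standard deviation goes back at least to Eicker (1963). Armstrong and Kolesár (2018) and Noack and Rothe (2021) use this device in nonparametric problems, and their approach is the closest to ours. Bounds on local polynomial weights and polynomial reproduction are textbook material (Tsybakov, 2009, Section 1.6). Without rescaling, the debiased LL estimator is the "twicing" estimator of Tukey (1977); see also Stuetzle and Mittal (1979) and Di Marzio and Taylor (2008). The intervals and the rescaling are due to CGNZ. Our contribution is the shorter route to their validity, including the edge bound in Proposition 3.2.

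Section 2 defines the intervals and gives a fixed-design criterion for coverage. Section 3 applies it to the two bootstraps, and Section 4 concludes. The proofs are in the Appendix.

### Notation

We write $\Phi$ for the standard normal cdf and $z:=\Phi^{-1}(1-\alpha/2)$, where $\alpha\in(0,1)$ is fixed. For a cdf $F$, we set $F^{-1}(p):=\sup\{v:F(v)\le p\}$. The design is $\mathcal X_n:=(x_1,\dots,x_n)$, and $\mathbb P^*$ and $\mathbb E^*$ condition on the whole sample. We let $r_k(v):=(1,v,\dots,v^k)'$, and $|A|$ is the length of an interval $A$. Dependence of weights on $n$ is suppressed.

## 2 Prepivoting in Nonparametric Regression

Let $y_i=g(x_i)+\varepsilon_i$, with $x_i\in[0,1]$, $\mathbb E(\varepsilon_i|x_i)=0$ and $\mathbb E(\varepsilon_i^2|x_i)=\sigma^2(x_i)$. Fix $x\in[0,1]$, a kernel $K$ and a bandwidth $h$, and put

$$
N:=nh,\qquad u_i:=(x_i-x)/h,\qquad I:=\{i:|u_i|\le2\}.
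$$

The local linear estimator at $x+th$ is $\hat g_n(x+th)=N^{-1}\sum_iw_i(t)y_i$, where

$$
\begin{gathered}
w_i(t):=\ell_n(t,u_i-t)K(u_i-t),\qquad \ell_n(t,v):=(1,0)\,\Gamma_n(t)^{-1}r_1(v),\\
\Gamma_n(t):=\frac1N\sum_i r_1(u_i-t)r_1(u_i-t)'K(u_i-t).
\end{gathered}
\tag{2.1}
$$

Write $w_i:=w_i(0)$ and $T_n:=\sqrt N(\hat g_n(x)-g(x))$.

Each bootstrap starts from a preliminary fit $\bar g_n$ that is linear in the outcomes. Let $\hat\varepsilon_i:=y_i-\bar g_{n,-i}(x_i)$ be its leave-one-out residuals, and let $y_i^*:=\bar g_n(x_i)+\hat\varepsilon_ie_i^*$. The $e_i^*$ are i.i.d. draws, independent of the data, from a fixed law with mean zero and variance one. With $\hat g_n^*(x):=N^{-1}\sum_iw_iy_i^*$, linearity gives

$$
T_n^*:=\sqrt N(\hat g_n^*(x)-\bar g_n(x))=\hat B_n+\frac1{\sqrt N}\sum_iw_i\hat\varepsilon_ie_i^*,\qquad \hat B_n=\frac1{\sqrt N}\sum_ib_iy_i,
\tag{2.2}
$$

where the weights $b_i$ depend only on the design.

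Given a nonzero function $Q_n$ of the design, define

$$
\hat L_n(v):=\mathbb P^*(Q_nT_n^*\le v),\qquad a_i:=\frac{w_i-Q_nb_i}{|Q_n|},\qquad \hat m_n:=\left(\frac{\sum_ia_i^2\hat\varepsilon_i^2}{\sum_iw_i^2\hat\varepsilon_i^2}\right)^{1/2}.
\tag{2.3}
$$

Thus $\hat m_n^2$ is the estimated variance of $T_n-Q_n\hat B_n$ divided by the bootstrap variance of $Q_nT_n^*$. The prepivoted interval is

$$
\widetilde{CI}:=\Big[\hat g_n(x)-N^{-1/2}\hat L_n^{-1}\big(\Phi(\hat m_nz)\big),\ \ \hat g_n(x)-N^{-1/2}\hat L_n^{-1}\big(\Phi(-\hat m_nz)\big)\Big].
\tag{2.4}
$$

This is interval (2.6) of CGNZ, with their $\hat H_n(p)=\Phi(\Phi^{-1}(p)/\hat m_n)$. For the bootstraps below, only fits within $2h$ of $x$ enter (2.4). If one of these fits is undefined, or a denominator in (2.3) is zero, the interval may be defined arbitrarily. The proofs show that this event has vanishing probability.

Our starting point is the exact decomposition

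$$
\frac{T_n-Q_n\hat B_n}{|Q_n|}=\frac1{\sqrt N}\sum_ia_i\varepsilon_i+\beta_n,\qquad \beta_n:=\sqrt N\Big(\frac1N\sum_ia_ig(x_i)-\frac{g(x)}{|Q_n|}\Big).
\tag{2.5}
$$

Call a deterministic array $(c_i)$ *regular* if

$$
c_i=0\ \text{ for } i\notin I,\qquad \max_i|c_i|=O(1),\qquad \liminf_{n\to\infty}\frac1N\sum_i|c_i|>0.
$$

**Proposition 2.1.** *Consider a deterministic sequence of designs with $N\to\infty$ and $\#I=O(N)$. Let the errors be independent and centered, with variances bounded away from zero and fourth moments bounded, uniformly over $i\in I$ and $n$. Suppose that:*

*(a) the arrays $(w_i)$ and $(a_i)$ are regular;*

*(b) $\beta_n\to0$;*

*(c) $\max_{i\in I}\mathbb E(\hat\varepsilon_i-\varepsilon_i)^2\to0$.*

*Then $\mathbb P(g(x)\in\widetilde{CI})\to1-\alpha$.*

## 3 Main Results

We first collect the properties of the design that both bootstraps use. We then check conditions (a)–(c) for each bootstrap.

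### 3.1 Assumptions and properties of the design

**Assumption 1.** *The pairs $(y_i,x_i)$ are i.i.d., and $x_i$ has density $f$. On a neighborhood of $x$ in $[0,1]$: (i) $f$ is continuous and positive; (ii) $g$ is twice continuously differentiable; (iii) $\sigma^2(\cdot)$ is bounded away from zero and $\mathbb E(\varepsilon_i^4|x_i=\cdot)$ is bounded.*

**Assumption 2.** *The kernel $K$ is nonnegative, symmetric and bounded. It is continuous on $(-1,1)$, vanishes outside $[-1,1]$, and integrates to one.*

**Assumption 3.** *The bandwidth is nonrandom, with $h\to0$, $nh\to\infty$ and $nh^5=O(1)$.*

**Remark 3.1.** CGNZ also require a third derivative of $g$, continuity of $\sigma^2$ and convergence of $nh^5$. We need none of these. We do spell out three conditions that their assumptions leave implicit: continuity of $f$, $nh\to\infty$, and a locally uniform bound on the fourth moments. Their proofs use all three (see their Lemma C.1 and Appendix B.3), and the 2026 revision assumes all three explicitly.

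The reflection $x_i\mapsto1-x_i$ turns $x=1$ into $x=0$ and leaves the intervals unchanged, so we take $x<1$ in the arguments. Let $J:=\mathbb R$ if $0<x<1$ and $J:=[0,\infty)$ if $x=0$, and put $J_2:=J\cap[-2,2]$. Every $u_i$ lies in $J$. Define

$$
\Delta_n:=\sup_A\Big|\frac1N\#\{i:u_i\in A\}-f(x)|A\cap J|\Big|,
$$

where $A$ ranges over the subintervals of $[-3,3]$.

By (2.1), $N^{-1}\sum_iw_i(t)r_1(u_i-t)'=(1,0)$. Expanding a quadratic $q(u)=q_0+q_1u+q_2u^2$ around $t$ therefore gives

$$
\frac1N\sum_iw_i(t)q(u_i)=q(t)+q_2C_n(t),\qquad C_n(t):=\frac1N\sum_iw_i(t)(u_i-t)^2.
\tag{3.1}
$$

We write $C_n:=C_n(0)$.

**Proposition 3.1.** *Under Assumptions 1–3, $\Delta_n\to_p0$. Along any deterministic sequence of designs with $\Delta_n\to0$, the following hold.*

*(i) $\#\{i:|u_i|\le3\}=O(N)$, the weights $w_i(t)$ are $O(1)$ uniformly in $i$ and $t\in J_2$, and $(w_i)$ is regular.*

*(ii) $C_n\to C$ for a constant $C\ne0$. If $x$ is interior, then $C_n(t)\to C$ uniformly on $J_2$.*

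*(iii) The leave-one-out residuals of the local linear fit satisfy condition (c).*

It is therefore enough to prove coverage along deterministic designs with $\Delta_n\to0$. Indeed, every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely, and our fixed-design arguments apply along any subsequence. Given $\mathcal X_n$, the errors satisfy the hypotheses of Proposition 2.1 for large $n$. We thus obtain the conclusion

$$
\mathbb P\big(g(x)\in\widetilde{CI}\,\big|\,\mathcal X_n\big)\to_p1-\alpha,\qquad\text{and hence}\qquad\mathbb P\big(g(x)\in\widetilde{CI}\big)\to1-\alpha,
\tag{3.2}
$$

where the second limit follows by bounded convergence.

### 3.2 LL bootstrap

The LL bootstrap takes $\bar g_n=\hat g_n$. The weights in (2.2) are then

$$
b_i=\frac1N\sum_jw_j\,w_i(u_j)-w_i.
\tag{3.3}
$$

Let $C_{2n}:=N^{-1}\sum_jw_jC_n(u_j)$. Inserting (3.1) at $t=u_j$ into (3.3) gives $N^{-1}\sum_ib_iq(u_i)=q_2C_{2n}$. Hence, for every quadratic $q$,

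$$
\frac1N\sum_i(w_i-Q_nb_i)\,q(u_i)=q_0+q_2\,(C_n-Q_nC_{2n}).
\tag{3.4}
$$

This identity supplies condition (b).

For condition (a), we may set $K(\pm1)=0$, which almost surely changes nothing. Let $R:=\sup\{v:K(v)>0\}\in(0,1]$, so that $K(v)=0$ for $|v|\ge R$.

**Proposition 3.2.** *Under Assumptions 1–3, along any deterministic sequence of designs with $\Delta_n\to0$, the weights (3.3) satisfy*

$$
\liminf_{n\to\infty}\frac1N\sum_{i:\,u_i>R}|b_i|>0.
$$

For $u_i>R$ we have $w_i=0$, so $|a_i|=|b_i|$ whatever the value of $Q_n$. This is why we need no upper bound on $|Q_n|$.

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $0<x<1$. Then (3.2) holds for the LL bootstrap with $Q_n=1$.*

The modified LL bootstrap chooses $Q_n$ to cancel the last term of (3.4):

$$
Q_n:=C_n/C_{2n}.
\tag{3.5}
$$

If $C_{2n}=0$, we set $Q_n:=n$ so that the interval is defined. The next statement is the main theorem of CGNZ.

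**Theorem 3.2.** *Let Assumptions 1–3 hold and fix any $x\in[0,1]$. Then (3.2) holds for the LL bootstrap with $Q_n$ given by (3.5).*

**Remark 3.2.** Equation (3.9) of CGNZ prints the reciprocal of (3.5). This is a misprint: their bias cancellation (3.12) and their Assumption C both require (3.5). Our normalization of $\hat m_n$ is the one in their Proposition 3.7(ii).

**Remark 3.3.** The statement in CGNZ presupposes that $Q_n$ is defined with probability tending to one. It does not depend on our convention for $C_{2n}=0$, because the conditional limit in (3.2) gives

$$
\mathbb P\big(g(x)\in\widetilde{CI},\ C_{2n}\ne0\big)=(1-\alpha)\,\mathbb P(C_{2n}\ne0)+o(1).
$$

### 3.3 LQ bootstrap

The LQ bootstrap, which is related to that of Bartalotti et al. (2017), uses the single quadratic fitted at $x$:

$$
\bar g_n(x+hu)=r_2(u)'\Lambda_n^{-1}\frac1N\sum_ir_2(u_i)K(u_i)y_i,\qquad \Lambda_n:=\frac1N\sum_ir_2(u_i)r_2(u_i)'K(u_i).
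$$

By (3.1), $\hat B_n$ equals $\sqrt N\,C_n$ times the coefficient of $u^2$ in this fit. Thus

$$
b_i=C_n\,(0,0,1)\Lambda_n^{-1}r_2(u_i)K(u_i).
\tag{3.6}
$$

**Theorem 3.3.** *Let Assumptions 1–3 hold and fix any $x\in[0,1]$. Then (3.2) holds for the LQ bootstrap with $Q_n=1$.*

## 4 Conclusion

Under Assumptions 1–3, the three coverage theorems of CGNZ follow from a fixed-design central limit theorem, an identity for quadratics, and bounds on the weights. The limiting form of the twice-smoothed weights plays no part in coverage. It is still needed for the comparison of interval lengths in CGNZ, which we do not revisit. Nor do we treat their regression-discontinuity application or the higher polynomial orders in their revision.

## References

Armstrong, T. B., and Kolesár, M. (2018): Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bartalotti, O., Calhoun, G., and He, Y. (2017): Bootstrap confidence intervals for sharp regression discontinuity designs. In *Regression Discontinuity Designs: Theory and Applications*, 421–453. Emerald.

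Beran, R. (1987): Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Billingsley, P. (1995): *Probability and Measure*, 3rd ed. Wiley.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018): On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association* 113, 767–779.

Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014): Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (n.d.): Improved inference for nonparametric regression and regression-discontinuity designs. Job market paper version. Cited as CGNZ.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (2024): Bootstrap inference in the presence of bias. *Journal of the American Statistical Association* 119, 2908–2918.

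Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (2026): Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566, version of March 3, 2026.

Di Marzio, M., and Taylor, C. C. (2008): On boosting kernel regression. *Journal of Statistical Planning and Inference* 138, 2483–2498.

Eicker, F. (1963): Asymptotic normality and consistency of the least squares estimators for families of linear regressions. *Annals of Mathematical Statistics* 34, 447–456.

Hájek, J., and Šidák, Z. (1967): *Theory of Rank Tests*. Academic Press.

Hall, P., and Horowitz, J. (2013): A simple bootstrap method for constructing nonparametric confidence bands for functions. *Annals of Statistics* 41, 1892–1921.

Härdle, W., and Bowman, A. W. (1988): Bootstrapping in nonparametric regression: local adaptive smoothing and confidence bands. *Journal of the American Statistical Association* 83, 102–110.

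Härdle, W., and Marron, J. S. (1991): Bootstrap simultaneous error bars for nonparametric regression. *Annals of Statistics* 19, 778–796.

Noack, C., and Rothe, C. (2021): Bias-aware inference in fuzzy regression discontinuity designs. arXiv:1906.04631.

Stuetzle, W., and Mittal, Y. (1979): Some comments on the asymptotic behavior of robust smoothers. In *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, 191–195. Springer.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

Tukey, J. W. (1977): *Exploratory Data Analysis*. Addison-Wesley.

# Appendix

## A Proofs of the Main Results

Apart from elementary facts, we use only the central limit theorem in the following form (Billingsley, 1995, Section 27). For each $n$, let the $\xi_{ni}$ be independent and centered, with variances summing to one. If $\sum_i\mathbb E[\xi_{ni}^2\mathbb I\{|\xi_{ni}|>\eta\}]\to0$ for every $\eta>0$ (Lindeberg's condition), then the cdf of $\sum_i\xi_{ni}$ converges uniformly to $\Phi$. It is sufficient that $\sum_i\mathbb E\xi_{ni}^4\to0$ (Lyapunov's condition).

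### A.1 Proof of Proposition 2.1

For $c\in\{w,a\}$, put

$$
s_c^2:=\frac1N\sum_ic_i^2\sigma^2(x_i),\qquad \hat s_c^2:=\frac1N\sum_ic_i^2\hat\varepsilon_i^2.
$$

Cauchy–Schwarz gives $(N^{-1}\sum_i|c_i|)^2\le(\#I/N)\,N^{-1}\sum_ic_i^2$. By (a), $s_c$ is therefore bounded away from zero and infinity.

Since $\sum_{i\in I}\mathbb E\varepsilon_i^4=O(N)$, Lyapunov's condition and the inequalities of Chebyshev and Markov give, respectively,

$$
\frac{\sum_ia_i\varepsilon_i}{\sqrt N\,s_a}\xrightarrow{d}\mathcal N(0,1),\qquad \frac1N\sum_ic_i^2\varepsilon_i^2=s_c^2+o_p(1),\qquad \max_{i\in I}|\varepsilon_i|=O_p(N^{1/4}).
$$

By (c), $\sum_{i\in I}(\hat\varepsilon_i-\varepsilon_i)^2=o_p(N)$. The triangle inequality then yields $\hat s_c=s_c+o_p(1)$ and $\max_{i\in I}|\hat\varepsilon_i|=o_p(\sqrt N)$. Together with (2.5) and (b), this shows that

$$
Z_n:=\frac{T_n-Q_n\hat B_n}{|Q_n|\,\hat s_a}\xrightarrow{d}\mathcal N(0,1).
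\tag{A.1}
$$

By (2.2), we can write

$$
Q_nT_n^*=Q_n\hat B_n+|Q_n|\,\hat s_w\sum_id_ie_i^*,\qquad d_i:=\frac{\operatorname{sign}(Q_n)\,w_i\hat\varepsilon_i}{\sqrt N\,\hat s_w}.
$$

Here $\sum_id_i^2=1$ and $\max_i|d_i|\to_p0$. As in Hájek and Šidák (1967), the Lindeberg sum for $\sum_id_ie_i^*$ is at most

$$
\mathbb E^*\big[e_1^{*2}\,\mathbb I\{|e_1^*|>\eta/\max_i|d_i|\}\big].
$$

This tends to zero along any subsequence on which $\max_i|d_i|\to0$. The conditional cdf $F_n^*$ of $\sum_id_ie_i^*$ therefore converges uniformly to $\Phi$ in probability. Its quantiles then converge in probability to those of $\Phi$, uniformly on compact subsets of $(0,1)$.

Because $\hat m_n=\hat s_a/\hat s_w=O_p(1)$, we get $(F_n^*)^{-1}(\Phi(\pm\hat m_nz))=\pm\hat m_nz+o_p(1)$. Hence

$$
\hat L_n^{-1}\big(\Phi(\pm\hat m_nz)\big)=Q_n\hat B_n+|Q_n|\,\hat s_a\,\big(\pm z+o_p(1)\big).
$$

By (2.4), $g(x)\in\widetilde{CI}$ exactly when $T_n$ lies between these two quantiles, that is, when $-z+o_p(1)\le Z_n\le z+o_p(1)$. By (A.1), the probability of this event tends to $1-\alpha$. ∎

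### A.2 Proof of Proposition 3.1

For a fixed interval $A\subset[-3,3]$, the count $\#\{i:u_i\in A\}$ is binomial, with mean $N(f(x)|A\cap J|+o(1))$ and variance $O(N)$. Chebyshev's inequality gives the required convergence for this $A$. Squeezing an arbitrary interval between intervals with endpoints on a fine finite grid gives $\Delta_n\to_p0$.

Now fix designs with $\Delta_n\to0$. For every Riemann integrable $\psi$ that vanishes outside $[-1,1]$,

$$
\sup_{t\in J_2}\Big|\frac1N\sum_i\psi(u_i-t)-f(x)\int_{J-t}\psi(v)\,dv\Big|\to0.
\tag{A.2}
$$

For step functions this follows directly from $\Delta_n\to0$. A general $\psi$ lies between two step functions whose integrals are arbitrarily close. In particular, (A.2) applies to $\psi(v)=v^kK(v)$.

*(i)* The bound on the count is immediate. By (A.2), uniformly on $J_2$,

$$
\Gamma_n(t)\to\Gamma(t):=f(x)\int_{J-t}r_1r_1'K.
$$

The limit is continuous in $t$. As $J-t\supset[0,1]$, it is bounded below by the positive definite matrix $f(x)\int_0^1r_1r_1'K$. Thus $\ell_n(t,v)$ converges uniformly on $J_2\times[-1,1]$ to the continuous function $\ell(t,v):=(1,0)\Gamma(t)^{-1}r_1(v)$, and the weights are uniformly bounded. Since $N^{-1}\sum_iw_i=1$, the array $(w_i)$ is regular.

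*(ii)* Let $\mu_k:=\int_Jv^kK(v)\,dv$. Then

$$
\ell(0,v)=\frac{\mu_2-\mu_1v}{f(x)(\mu_0\mu_2-\mu_1^2)},\qquad C_n\to C:=\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2},
\tag{A.3}
$$

where the limit follows from (A.2). At an interior point, $\mu_0=1$ and $\mu_1=0$, so $C=\mu_2>0$. In that case $J-t=\mathbb R$ for every $t$, and (A.2) gives the same limit for $C_n(t)$, uniformly on $J_2$. At the boundary, the strict Cauchy–Schwarz inequality gives $\mu_2^2<\mu_1\mu_3$, so $C<0$.

*(iii)* Deleting observation $i\in I$ changes $\Gamma_n(u_i)$ by $O(1/N)$. The leave-one-out fit at $x_i$ is therefore $N^{-1}\sum_{j\ne i}c_{ij}y_j$, where the $c_{ij}$ are uniformly bounded, vanish for $|u_j|>3$, and satisfy $N^{-1}\sum_{j\ne i}c_{ij}=1$. Consequently,

$$
\hat\varepsilon_i-\varepsilon_i=\frac1N\sum_{j\ne i}c_{ij}\big(g(x_i)-g(x_j)-\varepsilon_j\big)
\tag{A.4}
$$

has mean $O(h)$ and variance $O(1/N)$, uniformly over $i\in I$. ∎

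### A.3 Proof of Proposition 3.2

By (A.3), $\ell(0,R)\ne0$, because $\mu_1=0$ at an interior point and $\mu_2<R\mu_1$ at the boundary. Also $\ell(R,R)=1/f(x)$, because $J-R\supset[-R,R]$ and $K$ is symmetric. By continuity of $\ell$ and uniform convergence of $\ell_n$, there are $\delta\in(0,R/2)$ and $\eta>0$ with the following property. For large $n$, the product $\ell_n(0,t)\ell_n(t,v)$ has a single sign and absolute value at least $\eta$ for all $t,v\in[R-2\delta,R]$.

Suppose that $u_i>2R-2\delta$. Then $u_i>R$ and $w_i=0$, so

$$
b_i=\frac1N\sum_j\ell_n(0,u_j)\,\ell_n(u_j,u_i-u_j)\,K(u_j)K(u_i-u_j).
$$

In any nonzero term, $u_j$ and $u_i-u_j$ are both below $R$ and sum to more than $2R-2\delta$. Both therefore lie in $[R-2\delta,R]$, and no cancellation occurs.

Let $\psi:=K\,\mathbb I_{(R-\delta,R)}$. Its integral is positive, by the definition of $R$ and the continuity of $K$. If $\psi(u_j)\psi(u_i-u_j)\ne0$, then $u_i>2R-2\delta$. It follows that

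$$
\frac1N\sum_{i:\,u_i>R}|b_i|\ \ge\ \frac\eta N\sum_j\psi(u_j)\,\frac1N\sum_i\psi(u_i-u_j)\ \longrightarrow\ \eta\Big(f(x)\int\psi\Big)^2>0,
$$

where we applied (A.2) to the inner sum and then to the outer sum. ∎

### A.4 Proof of Theorems 3.1 and 3.2

As explained before (3.2), we may fix designs with $\Delta_n\to0$ and check the conditions of Proposition 2.1. Proposition 3.1 gives $\#I=O(N)$, the regularity of $(w_i)$, and condition (c). It also shows that $C_{2n}=O(1)$, and that the $b_i$ are uniformly bounded and vanish outside $I$.

In both theorems,

$$
1/Q_n=O(1)\qquad\text{and}\qquad C_n/Q_n-C_{2n}\to0.
\tag{A.5}
$$

For Theorem 3.2, this follows from (3.5) and $C_n\to C\ne0$. The second expression in (A.5) is zero if $C_{2n}\ne0$, and equals $C_n/n$ otherwise. For Theorem 3.1, Proposition 3.1(ii) gives

$$
C_n-C_{2n}=\frac1N\sum_jw_j\big(C_n-C_n(u_j)\big)\to0.
$$

By the first part of (A.5), the $a_i$ are uniformly bounded, and they vanish outside $I$. Since $|a_i|=|b_i|$ for $u_i>R$, Proposition 3.2 shows that $(a_i)$ is regular. This proves (a).

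Finally, Taylor's theorem gives $g(x_i)=q(u_i)+o(h^2)$ uniformly over $i\in I$, where

$$
q(u):=g(x)+hg'(x)u+\tfrac12h^2g''(x)u^2.
$$

Using (3.4), $N^{-1}\sum_i|a_i|=O(1)$ and (A.5), we obtain

$$
\beta_n=\sqrt{nh^5}\,\left(\frac{g''(x)}2\cdot\frac{C_n-Q_nC_{2n}}{|Q_n|}+o(1)\right)\to0.
$$

This proves (b). ∎

### A.5 Proof of Theorem 3.3

Fix designs with $\Delta_n\to0$. By (A.2), $\Lambda_n$ converges to the positive definite matrix $f(x)\int_Jr_2r_2'K$. The weights $a_i=w_i-b_i$, with $b_i$ as in (3.6), are therefore uniformly bounded and vanish outside $I$.

Weighted least squares reproduces quadratics, so $N^{-1}\sum_ib_iq(u_i)=q_2C_n$. With (3.1), this gives $N^{-1}\sum_ia_iq(u_i)=q_0$. Taking $q=1$ shows that $(a_i)$ is regular, which proves (a). Taking the Taylor polynomial from Section A.4 gives $\beta_n=o(1)\sqrt{nh^5}\to0$, which proves (b).

Deleting one observation changes $\Lambda_n$ by $O(1/N)$, and $r_2(u_i)$ is bounded over $i\in I$. The leave-one-out quadratic fit at $x_i$ thus has weights $c_{ij}$ with the three properties listed before (A.4), and (c) follows from that display. Proposition 2.1 completes the proof. ∎
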